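# Extracellular Drag Sets Sharp Limits on the Radial Gain and Precursor of Action Waves in a Model Axon with Any Linear Passive Wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of El Hady and Machta, an Action Potential drives a mechanical Action Wave whose size depends on the poorly known elasticity of the axonal wall. We ask how much any wall can achieve in the long-wave form of this model, for an isolated axon and a prescribed voltage pulse. For linear, passive, reciprocal walls that respond to local strain, we find the optimal radial gain at each frequency. We also find the exact envelope of the radial impulse response ahead of the pulse, which falls as $t^{-2}\ln t$ with the lead time $t$. Both limits are set by the drag of the outside fluid. Each is attained, at a chosen frequency or lead time, by tuned elastic rings and an inextensible braid wound at $54.7^\circ$. The gain bound extends to nonlinear passive walls in weighted mean square. The envelope does not: for each large $t$ we construct a nonlinear elastic wall and a bounded pulse of fixed duration with a precursor of order $t^{-1}\ln t$. For a 100 mV Gaussian pulse and the original squid parameters, no wall in the linear class moves radially by more than 0.53 nm.

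*Abbreviations:* AP, Action Potential; AW, Action Wave.

## Significance

Nerve impulses are accompanied by small movements of the axon. Electrical theories of these movements are hard to test, because a disagreement can be blamed on unknown elastic constants. We derive limits that contain no elastic constants. They say how large the movement of an isolated model axon can be, and how much of it can precede the electrical signal, whatever linear passive material forms its wall.

## Introduction

Giant axons of squid and lobster move by up to about a nanometer during an AP [1, 2]. El Hady and Machta [3] explained such movements as driven surface waves. The changing voltage alters the electrostatic stress in the membrane, which then deforms against the inertia and viscosity of the fluid. They computed this AW for a wall that resists only changes of radius, as actin rings would, and identified wall elasticity as a main source of uncertainty. They also raised two possibilities: the AW may resonate when the mechanical and electrical speeds match, and it may carry information ahead of the AP.

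Here we determine how far a different wall could improve these two effects. We keep the fluid and the electrical forcing of [3] and optimize over linear passive walls of arbitrary stiffness, anisotropy, relaxation spectrum and internal resonances. We solve the problem exactly for the radial gain and for the radial impulse response ahead of the pulse, which we call the precursor. At large dimensionless frequency $\alpha$, the optimal gain exceeds that of the best ring wall by a factor asymptotic to $\sqrt\alpha$. We then show that nonlinear elasticity can exceed the precursor limit by an arbitrarily large factor.

Other theories of nerve mechanics study specified constitutive laws, in the form of membrane solitons [4], axoplasmic pressure pulses [5] or coupled wave equations [6]. Material-independent limits are familiar in other fields. Our gain bound adapts the power-balance argument used, for example, in optics [7]. Analytic representations give time-domain bounds for viscoelastic composites [8] and for causal passive systems [9]. A precursor is a different object, since in the moving frame it comes from poles in the right half-plane. We control their combined residues with Pick's theorem and a convexity property of the fluid drag. We know of no earlier bound on AWs that is uniform over wall laws.

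## Results

We first separate the load of the fluid from the law of the wall. We then state the two limits, give the nonlinear example, and evaluate the limits for two axons. All proofs are in the Supplementary Text.

### The fluid loads the wall through two drags

The axon is an infinite impermeable tube of radius $r_0$. It contains, and is immersed in, an incompressible fluid of density $\rho$ and viscosity $\eta$, with no slip at the wall. The AP travels at speed $c$. As in [3], the flow is linearized and wavelengths are long compared with the transverse scales of the flow.

A traveling wave depends only on
$$t=\frac{\eta}{\rho r_0^2}\left(t_{\rm lab}-\frac zc\right),$$
so earlier $t$ means farther ahead. The strain $\varepsilon=(h,l)^T$ consists of the relative change of radius and the axial stretch. The wall responds with hoop and axial tensions $T=(T_h,T_l)^T$, measured in units of $\rho r_0c^2$. Electrostriction acts equally on both strains [3], with strength
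$$f=\frac{C_0V_m^2}{\rho r_0c^2}.$$
Here $C_0$ is the capacitance per area and $V_m$ is the potential difference across the membrane. Our upper bounds also allow $f$ to change sign, which covers the subtraction of a nonzero resting value.

Write $\hat g(p)=\int e^{-pt}g(t)\,dt$ and $s=\sqrt p$. A physical frequency $\omega$ corresponds to $p=i\alpha$, where $\alpha=\rho r_0^2\omega/\eta$. Eliminating the flow gives
$$\hat T-\hat f\,(1,1)^T=L\hat\varepsilon,\qquad L=\mathrm{diag}(2,0)+Z_{\rm in}\,\mathbf b\mathbf b^T+Z\,\mathbf a\mathbf a^T,\tag{1}$$
with $\mathbf a=(0,1)^T$, $\mathbf b=(2,1)^T$ and
$$Z(p)=\frac{K_1(s)}{sK_0(s)},\qquad Z_{\rm in}(p)=\frac{I_1(s)}{sI_2(s)}.$$
The functions $I_n$ and $K_n$ are modified Bessel functions. The three terms of $L$ describe the inertia of the axoplasm, its sliding relative to the wall, and the drag of the outside fluid. The limits below involve only
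$$R(\alpha)=-\operatorname{Im}Z(i\alpha),\qquad k(\mu)=-Z'(\mu)=\left.\frac{K_0K_2-K_1^2}{2s^2K_0^2}\right|_{s=\sqrt\mu},$$
for $\alpha,\mu>0$. We will show that $R\ge(2\alpha)^{-1/2}$ and $k\ge\frac12\mu^{-3/2}$.

A **linear passive wall** obeys $\hat T=W(p)\hat\varepsilon$. The $2\times2$ matrix $W$ is symmetric, analytic in $\operatorname{Re}p>0$ and real for $p>0$, and $\operatorname{Re}[W(p)/p]$ is positive semidefinite in that half-plane. These are the standard conditions of reciprocity, causality and passivity for a material that responds to local strain.

Eq. 1 then gives $\hat h=\chi\hat f$, with gain
$$\chi=(1,0)\,(W-L)^{-1}(1,1)^T.$$
As in [3], the AW is defined by Fourier inversion on the imaginary axis, where $\chi$ denotes its boundary value. Unless stated otherwise, $f$ is a Schwartz function.

One family of walls will be central:
$$W=\mathrm{diag}(\kappa,0)+N\,\mathbf b\mathbf b^T,\qquad \kappa,N\ge0.\tag{2}$$
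At $N=0$ this is the **ring wall** of [3]. The second term describes crossed helical fibers at the angle $\arctan\sqrt2\approx54.7^\circ$ to the axis, whose strain is $(2h+l)/3$. This angle is well known from fiber-wound animal body walls [10]. We call the limit $N\to\infty$ the **braided wall**. It enforces $l=-2h$, and projecting eq. 1 onto $(1,-2)$ gives
$$\hat T_{\rm ring}+\hat f=(2+4Z)\hat h.\tag{3}$$
For linear rings $T_{\rm ring}=\kappa h$, so $\chi=1/(4Z+2-\kappa)$.

### The outside drag limits the radial gain

**Theorem 1.** *(a) Every linear passive wall satisfies, for almost every $\alpha>0$,*
$$|\chi(i\alpha)|\le\frac1{4R(\alpha)}\le\frac{\sqrt{2\alpha}}4.\tag{4}$$
*At any chosen $\alpha$, the braided wall with $\kappa=2+4\operatorname{Re}Z(i\alpha)$ attains the first bound. The walls of eq. 2 with this $\kappa$ approach it as $N\to\infty$.*

*(b) Let $f,\varepsilon\in H^1(\mathbb R)$ and $T\in L^2(\mathbb R)$ satisfy eq. 1 on the imaginary axis. Assume only that the net work done on the wall, $\int T\cdot\dot\varepsilon\,dt$, is nonnegative. Then*
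$$\int_0^\infty\alpha R\,|\hat h(i\alpha)|^2d\alpha\le\frac1{16}\int_0^\infty\frac\alpha R\,|\hat f(i\alpha)|^2d\alpha,$$
*and the constant $1/16$ is optimal.*

Part (b) assumes no constitutive law. It allows nonlinearity, hysteresis and phase transitions in the wall.

Part (a) also bounds the peak displacement. Suppose $C_0V_m^2$ is Gaussian in laboratory time, with peak $F_0$ and standard deviation $\sigma$. Then every linear passive wall satisfies
$$\max_t|h|\le0.291\,\frac{F_0}{c^2\sqrt{\rho\eta\sigma}}.\tag{5}$$
As $\eta\sigma/\rho r_0^2\to0$, the braided wall with $\kappa=2$ comes within a factor of 2.01 of this bound.

### Rings alone fall far short of the limit in large axons

Setting $N=0$ in eq. 2 and inverting $W-L$ gives
$$\chi_{\rm ring}=\frac{\theta}{4Z_H+2-\kappa},\qquad \theta=\frac{Z_{\rm in}-Z}{Z_{\rm in}+Z},\qquad Z_H=\frac{Z_{\rm in}Z}{Z_{\rm in}+Z}.$$
For large $\alpha$ we have $Z_{\rm in}=s^{-1}+\frac32s^{-2}+O(s^{-3})$ and $Z=s^{-1}+\frac12s^{-2}+O(s^{-3})$. Thus $\theta\sim Z_H\sim1/(2s)$, and
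$$\max_{\kappa\ge0}|\chi_{\rm ring}(i\alpha)|=\frac{|\theta|}{4|\operatorname{Im}Z_H|}\longrightarrow\frac{\sqrt2}4.$$
The maximum occurs near $\kappa=2$, where the mechanical and electrical speeds match. It stays bounded because the effects of the hoop and axial electrical forces nearly cancel, as the factor $\theta$ shows. The braid removes this cancellation and raises the gain by a factor asymptotic to $\sqrt\alpha$.

### The precursors of linear walls have an exact envelope

For $t>0$ define
$$\mathcal E(t)=\max_{\mu>0}\frac{e^{-\mu t}}{4k(\mu)}.$$

**Theorem 2.** *For every linear passive wall there is a function $G$ such that, whenever $f$ vanishes at negative times,*
$$h(-t)=\int_0^\infty G(t+u)f(u)\,du,\qquad |G(t)|\le\mathcal E(t)\qquad(t>0).\tag{6}$$
*At any chosen $t$, the equality $G(t)=\mathcal E(t)$ holds for the braided wall with $\kappa=2+4Z(\mu_*)$, where $\mu_*$ attains the maximum defining $\mathcal E(t)$.*

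*If in addition $f\ge0$ has area $J>0$ and centroid $\bar t$, the supremum over linear passive walls satisfies*
$$J\,\mathcal E(t+\bar t)\le\sup_W|h(-t)|\le J\,\mathcal E(t).\tag{7}$$
*As $t\to\infty$, $\mathcal E(t)\sim\ln t/(2e^2t^2)$.*

Each wall has an exponentially decaying precursor. The algebraic envelope arises because stiffer rings reach farther but deform less. For a detector with a given radial threshold, eq. 7 determines the best possible warning time to within $\bar t$, which is less than the duration of the pulse.

The other displacement studied in [3] is the mean axial displacement of the axoplasm. By incompressibility it equals $2c(\rho r_0^2/\eta)\,U$, where $U(t)=\int_{-\infty}^t h$. For a fixed pulse as in eq. 7, integration gives
$$|U(-t)|\le J\int_t^\infty\mathcal E\sim\frac{J\ln t}{2e^2t}.\tag{8}$$
The braided wall with $\kappa=2+4Z(1/t)$ asymptotically achieves the fraction $e/4\approx0.68$ of this bound.

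### Rings that are stiffer in extension escape the envelope

Consider a braided wall whose rings obey
$$T_{\rm ring}=2h+\kappa_+\max(h,0),\qquad\kappa_+>0.\tag{9}$$
This wall is elastic with a convex energy, so it is passive.

**Theorem 3.** *Fix $f_0,D>0$. For each $t>0$ put $\mu=1/(t+D)$ and $\kappa_+=4Z(\mu)$. There is a smooth drive with $0\le f\le f_0$, supported in $[0,D]$, for which eqs. 3 and 9 have a solution $h\in H^1(\mathbb R)$ with*
$$h(-t)=\frac{f_0}{4eZ(\mu)},\qquad U(-t)=\frac{h(-t)}\mu,\qquad T_{\rm ring}(-t)>\frac{f_0}e.$$
*As $t\to\infty$, these drives converge uniformly to a fixed pulse and $h(-t)\sim f_0\ln t/(8et)$.*

Since $J\le f_0D$, this precursor exceeds that of every linear passive wall, under the same drive, by a factor of at least $(1+o(1))\,et/(4D)$. The attainable ring tension and axial displacement do not decay with the chosen lead time.

### The limits constrain the interpretation of experiments

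We use the parameters of [3]: $C_0=1\,\mu\mathrm{F/cm^2}$, $\rho=10^3\,\mathrm{kg/m^3}$ and $\eta=3$ mPa·s. We take the peak of $V_m$ to be 100 mV.

For the squid giant axon, $r_0=238\,\mu$m and $c=21.2$ m/s. Reading the 20 mm pulse width as the full width at half maximum of the voltage gives $\sigma=0.283$ ms. Eq. 5 then limits the radial displacement to 0.53 nm. At the typical frequency $1/\sigma$ we have $\alpha\approx67$, so the best ring wall has roughly one eighth of the optimal gain.

The three theorems remain valid when the axoplasm is more viscous than the bath, with $\eta$ denoting the bath viscosity. With water outside, the limit becomes 0.92 nm. Reported displacements are of order 1 nm [1, 2], so they are already comparable to the most that any linear passive wall allows. The inputs are too uncertain for us to claim a violation.

For the hippocampal axon of [3], $r_0=1\,\mu$m and $c=1$ m/s. A nearly rectangular pulse lasting 1 ms has $J\approx300$. One millisecond before it begins, eq. 7 allows a radial displacement of at most about 0.02 nm. This is far below the 0.3 nm sensitivity discussed in [3] for tethered channels. Axial motion is more favorable. A braided wall with a ring modulus of about 23 N/m displaces the axoplasm by about 3 nm a full 10 ms before the pulse.

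## Discussion

Within this model, uncertainty about a linear passive wall leaves only a bounded uncertainty about the AW. The limits involve the voltage pulse, its speed, the membrane capacitance, the radius and the properties of the bath. A measurement above them could not be explained by refining the linear mechanics of the cytoskeleton. It would point to a stronger or different driving force, an active or nonlinear wall, or a failure of the fluid model.

The results also narrow the suggestion that AWs give advance notice of a spike. For the small axon considered above, linear radial signals are too weak a millisecond ahead, while axial ones can be much larger. Whether a channel can sense the axial motion depends on what it is tethered to. Theorem 3 adds a further mechanism, asymmetry between extension and compression, which would have to operate at the very small strains of an AW.

Three gaps remain. Eq. 5 is not shown to be the exact optimum for a Gaussian pulse. Eq. 8 is matched only to within an asymptotic factor of $4/e$. Theorem 3 constructs waves without proving their stability or the optimality of the rate $t^{-1}\ln t$. The model itself omits prestress, bending, water permeation and neighboring fibers. In particular, the limits should not be applied to a bundle such as the garfish nerve, whose axons share the outside fluid.

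## Supplementary Text

### S1. Derivation of the fluid load

The interior calculation is the classical one for oscillatory tube flow [11]. Let $x$ be the distance from the axis in units of $r_0$. Let $v(x)$ be the axial strain of the fluid and $\Pi$ the interior pressure in units of $\rho c^2$. For a mode $e^{pt}$, the long-wave momentum equation is
$$v-p^{-1}(v''+v'/x)=\begin{cases}-\Pi,&x<1,\\0,&x>1.\end{cases}$$
No slip gives $v(1)=l$. Incompressibility requires the mean of $v$ over the unit disc to be $-2h$. Using $I_0-2I_1/s=I_2$, we find
$$v=-\Pi+(2h+l)\frac{I_0(sx)}{I_2(s)}\quad(x<1),\qquad v=l\,\frac{K_0(sx)}{K_0(s)}\quad(x>1),$$
with $\Pi=2h+2Z_{\rm in}(2h+l)$. The radial and axial force balances on the wall are
$$T_h-f=\Pi,\qquad T_l-f=\frac{v'(1^-)-v'(1^+)}p=Z_{\rm in}(2h+l)+Zl.$$
These are eq. 1.

For comparison with [3], the Wronskian $I_0K_1+I_1K_0=1/s$ gives
$$L^{-1}=\begin{pmatrix}\frac12-I_1K_1&-sI_1K_0\\-sI_1K_0&s^2I_0K_0\end{pmatrix}.$$
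At $s^2=-i\alpha$, the Fourier convention of [3], these entries are its integrals $M_{11}$, $M_{12}$ and $M_{22}$. This follows from $\int_0^\infty xJ_n^2(x)(x^2+s^2)^{-1}dx=I_n(s)K_n(s)$, with an integration by parts for $M_{12}$. The main text and supplement of the preprint [3] give the susceptibility with opposite signs. We follow the main text, and our upper bounds hold for either choice.

### S2. Comparison of the two drags

Let $Q=\{\operatorname{Re}p>0,\ \operatorname{Im}p>0\}$. We use two known representations. The first [12, Theorem 2.1] is
$$g(s):=\frac{K_1(s)}{K_0(s)}=1+\int_0^\infty\frac{dm(y)}{s+y},\qquad dm=\frac{dy}{y\,[K_0(y)^2+\pi^2I_0(y)^2]},\tag{10}$$
valid for $|\arg s|<\pi$. Since $g=1+1/(2s)+O(s^{-2})$, the measure $m$ has mass $1/2$. The second [13, Chapter 15] is
$$Z_{\rm in}(p)=\frac4p+\sum_{n\ge1}\frac2{p+j_n^2},$$
where the $j_n$ are the positive zeros of $J_2$. Their spacings exceed $\pi$, and $j_n-(n+\frac34)\pi\to0$ [13]. Hence $j_n<(n+\frac34)\pi$.

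**Lemma 1.** *On $Q$ and on the positive imaginary axis,*
$$\operatorname{Im}Z_{\rm in}\le\operatorname{Im}Z\le\operatorname{Im}p^{-1/2}<0.$$
*On the positive real axis, $Z_{\rm in}'\le Z'\le-\frac12p^{-3/2}$.*

*Proof.* By eq. 10, $Z=1/s+\int dm(y)/[s(s+y)]$. For $\operatorname{Im}p>0$, the integrand has negative imaginary part and modulus at most $1/|p|$. This proves $\operatorname{Im}Z\le\operatorname{Im}p^{-1/2}$, and also
$$R(\alpha)\le\frac1{\sqrt{2\alpha}}+\frac1{2\alpha}.$$
The function $\varphi(x)=2\alpha/(\alpha^2+x^4)$ decreases on $x>0$, is at most $2/\alpha$, and has integral $\pi/\sqrt{2\alpha}$ there. Therefore
$$-\operatorname{Im}Z_{\rm in}(i\alpha)=\frac4\alpha+\sum_n\varphi(j_n)\ge\frac4\alpha+\frac1\pi\int_{7\pi/4}^\infty\varphi\ge\frac1{\sqrt{2\alpha}}+\frac1{2\alpha}.\tag{11}$$

The harmonic function $\operatorname{Im}(Z-Z_{\rm in})$ is thus nonnegative on the positive imaginary axis. It vanishes on the positive real axis, tends to zero at infinity, and is $O(1/|p|)$ at the origin. Add $\delta\operatorname{Re}[(pe^{-i\pi/4})^{-3/2}]$, which is positive on $\overline Q\setminus\{0\}$ and dominates near the origin. The minimum principle, followed by $\delta\downarrow0$, gives the inequality in $Q$. Dividing by $\operatorname{Im}p$ and approaching the real axis gives the inequalities for the derivatives. ∎

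If the axoplasm has viscosity $\gamma\eta$ with $\gamma\ge1$, then $Z_{\rm in}(p)$ becomes $Z_{\rm in}(p/\gamma)$. The right side of eq. 11 decreases with $\alpha$, so Lemma 1 still holds. The proofs below use no other inequality for $Z_{\rm in}$.

### S3. Proof of the gain bound

A positive real function $y$ satisfies $|\arg y(p)|\le|\arg p|$ in the right half-plane [14]. Apply this to $y=\xi^TW\xi/p$ for real $\xi$. It follows that $\operatorname{Im}W\succeq0$ on $Q$. With $A=W-L$, Lemma 1 gives
$$\operatorname{Im}A\succeq|\operatorname{Im}Z|\,(\mathbf a\mathbf a^T+\mathbf b\mathbf b^T)\succ0\quad\text{on }Q.$$
In particular $A$ is invertible on $Q$.

For $\mathbf u\in\{\mathbf a,\mathbf b\}$ put $Y_{\mathbf u}=\mathbf u^TA^{-1}\mathbf u$. If $\xi=A^{-1}\mathbf u$, then $\overline{Y_{\mathbf u}}=\xi^*A\xi$. Hence $Y_{\mathbf u}\ne0$ and $-\operatorname{Im}Y_{\mathbf u}\ge|\operatorname{Im}Z|\,|Y_{\mathbf u}|^2$. Equivalently,
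$$\operatorname{Im}\left(1/Y_{\mathbf u}+Z\right)\ge0\quad\text{on }Q.\tag{12}$$
Now $(1,0)^T=(\mathbf b-\mathbf a)/2$ and $(1,1)^T=(\mathbf b+\mathbf a)/2$. Since $A$ is symmetric,
$$\chi=\tfrac14(Y_{\mathbf b}-Y_{\mathbf a}).\tag{13}$$
Eq. 12 places $Y_{\mathbf a}$ and $Y_{\mathbf b}$ in the same disc of diameter $1/|\operatorname{Im}Z|$. Thus $|\chi|\le1/(4|\operatorname{Im}Z|)$ on $Q$. Boundary values exist almost everywhere by Fatou's theorem, and eq. 4 follows.

For the walls of eq. 2, direct inversion with $n=N-Z_{\rm in}$ gives
$$\chi=\frac{n+Z}{4nZ+(2-\kappa)(n-Z)}\ \longrightarrow\ \frac1{4Z+2-\kappa}\qquad(N\to\infty).$$
The stated $\kappa$ is positive by eq. 10, and it makes the last denominator equal to $-4iR$. This proves (a). By eq. 4 and dominated convergence, the waves $h$ also converge uniformly as $N\to\infty$.

For (b), let $S=\hat h+\hat l$, so that $|2\hat h+\hat l|^2+|\hat l|^2=2|S|^2+2|\hat h|^2$. At $p=i\alpha$, eq. 1 and Lemma 1 give
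$$\operatorname{Im}(\hat\varepsilon^*\hat T)\le|S||\hat f|-2R|S|^2-2R|\hat h|^2\le\frac{|\hat f|^2}{8R}-2R|\hat h|^2.$$
By Parseval's identity, the net work is $\pi^{-1}\int_0^\infty\alpha\operatorname{Im}(\hat\varepsilon^*\hat T)\,d\alpha$. Its nonnegativity gives the inequality. Equality is approached by the tuned wall of (a) when the spectrum of $f$ concentrates at $\pm\alpha$. ∎

To obtain eq. 5, take a Gaussian $f$ with peak $f_0$ and dimensionless standard deviation $\sigma_0=\eta\sigma/\rho r_0^2$. Then
$$\max|h|\le\frac1\pi\int_0^\infty\frac{\sqrt{2\alpha}}4|\hat f|\,d\alpha=\frac{2^{3/4}\,\Gamma(3/4)}{4\sqrt\pi}\frac{f_0}{\sqrt{\sigma_0}},$$
and the constant is approximately $0.2907$. The braided wall with $\kappa=2$ has $\operatorname{Re}\chi(i\alpha)\sim\sqrt{2\alpha}/8$. By dominated convergence, its displacement at the center of the pulse is asymptotically half of this bound as $\sigma_0\to0$.

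### S4. Proof of the precursor envelope

**Lemma 2.** *Let $Y$ be meromorphic in $\operatorname{Re}p>0$ and real on the real axis. Suppose it has finitely many poles $\mu_j$, all real, and satisfies eq. 12. Then the poles are simple, with residues $a_j>0$, and*
$$\sum_ja_je^{-\mu_jt}\le4\mathcal E(t)\qquad(t>0).\tag{14}$$
*If $f$ vanishes at negative times, the inverse Fourier transform of $Y\hat f$ at time $-t$ is $-\sum_ja_j\hat f(\mu_j)e^{-\mu_jt}$.*

*Proof. Step 1: a joint constraint on the residues.* Put $w=1/Y+Z$. It is real and analytic near each $\mu_j$, with $w(\mu_j)=Z(\mu_j)$. Eq. 12 gives $w'(\mu_j)\ge0$. So each pole is simple and $1/a_j=w'(\mu_j)+k(\mu_j)>0$.

We use the boundary form of Pick's theorem [15]. If a function is analytic with nonnegative imaginary part in the upper half-plane, then its matrix of divided differences is positive semidefinite at any real points where it continues analytically with real values. The diagonal entries are its derivatives.

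Applied to $q\mapsto-Z(\sqrt q)$, the theorem shows that
$$\Lambda(\mu,\nu)=\frac{Z(\nu)-Z(\mu)}{\mu^2-\nu^2},\qquad\Lambda(\mu,\mu)=\frac{k(\mu)}{2\mu},$$
is a positive semidefinite kernel on $(0,\infty)$. Applied to $q\mapsto w(\sqrt q)$ at the points $\mu_j^2$, it gives
$$[\Lambda(\mu_i,\mu_j)]\preceq\mathrm{diag}\left(\frac1{2\mu_ja_j}\right).\tag{15}$$

Fix $\mu_*>0$. Set $x_j=2\mu_ja_j\Lambda(\mu_j,\mu_*)$ and $X=\sum_jx_j\Lambda(\mu_j,\mu_*)$. The Cauchy–Schwarz inequality for $\Lambda$, followed by eq. 15, gives
$$X^2\le\Lambda(\mu_*,\mu_*)\sum_{i,j}x_ix_j\Lambda(\mu_i,\mu_j)\le\Lambda(\mu_*,\mu_*)\,X.$$
Therefore
$$\sum_ja_j\Phi(\mu_j)\le1,\qquad\Phi(\mu):=\frac{2\mu\,\Lambda(\mu,\mu_*)^2}{\Lambda(\mu_*,\mu_*)}.\tag{16}$$

*Step 2: $\Phi$ is log-convex.* With $s=\sqrt\mu$ and $s_*=\sqrt{\mu_*}$, eq. 10 gives
$$\sqrt\mu\,\Lambda(\mu,\mu_*)=\frac1{s_*(s+s_*)(\mu+\mu_*)}\left[g(s_*)+s_*\int\frac{dm(y)}{(s+y)(s_*+y)}\right].$$
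The functions $1/(\sqrt\mu+y)$ and $1/(\mu+\mu_*)$ are log-convex in $\mu$, being reciprocals of positive concave functions. Products, sums and positive integrals preserve log-convexity. Hence $\Phi$ is log-convex.

*Step 3: choice of $\mu_*$.* By Lemma 1, $e^{-\mu t}/k(\mu)\le2\mu^{3/2}e^{-\mu t}$. The maximum defining $\mathcal E(t)$ is therefore attained at some $\mu_*>0$, where $(\ln k)'=-t$. Use this $\mu_*$ in eq. 16.

Cauchy–Schwarz gives $\Phi\le k$, with equality at $\mu_*$. Consequently $(\ln\Phi)'(\mu_*)=-t$. A convex function lies above its tangent, so
$$\Phi(\mu)\ge k(\mu_*)e^{-t(\mu-\mu_*)}=\frac{e^{-\mu t}}{4\mathcal E(t)}.$$
Substitution into eq. 16 proves eq. 14.

*Step 4: inversion.* Eq. 12, Lemma 1 and reflection give
$$|Y(p)|\le\frac{2|p|^{3/2}}{|\operatorname{Im}p|}$$
off the real axis. To control $Y$ near that axis, take $x>0$ so small or so large that the disc $|p-x|\le x/2$ contains no pole. On its boundary, $|(p-x)^2-x^2/4|=x|\operatorname{Im}p|$. The maximum principle for $[(p-x)^2-x^2/4]\,Y(p)$ then gives $|Y|\le Cx^{1/2}$ on $|p-x|\le x/4$.

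Thus $Y=O(|p|^{1/2})$ near zero and near infinity, throughout the right half-plane. There $\hat f$ is bounded and decays faster than any power. We may therefore move the inversion contour to $\operatorname{Re}p=\delta>0$, with $\delta$ below every pole, and close it clockwise to the right. The residue theorem gives the formula. ∎

*Proof of Theorem 2.* The matrix $A$ is invertible in the right half-plane off the real axis. For $p>0$ it is real and symmetric, and $A'\succ0$ because $W'\succeq0$ and Lemma 1 applies. Its two ordered eigenvalues are strictly increasing, so $A$ is singular at no more than two points.

Lemma 2 therefore applies to $Y_{\mathbf a}$ and $Y_{\mathbf b}$. Let $G_{\mathbf a}$ and $G_{\mathbf b}$ be the corresponding sums in eq. 14. By eq. 13, the convolution formula holds with $G=(G_{\mathbf a}-G_{\mathbf b})/4$. Both sums lie in $[0,4\mathcal E(t)]$, so $|G|\le\mathcal E$.

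The braided wall with $\kappa=2+4Z(\mu)$ has $\chi=-Y/4$, where $Y=1/[Z(\mu)-Z(p)]$. This function satisfies the hypotheses of Lemma 2. Its only pole is $\mu$, with residue $1/k(\mu)$. Hence
$$G(t)=\frac{e^{-\mu t}}{4k(\mu)},\qquad h(-t)=\frac{\hat f(\mu)e^{-\mu t}}{4k(\mu)}.\tag{17}$$
Taking $\mu=\mu_*$ gives equality in eq. 6.

For $f\ge0$, Jensen's inequality gives $\hat f(\mu)\ge Je^{-\mu\bar t}$. Optimizing eq. 17 and using the uniform convergence as $N\to\infty$ proves the lower bound in eq. 7. The upper bound holds because $\mathcal E$ decreases.

Finally, the small-argument expansions of $K_n$ give
$$\frac1{Z(\mu)}\sim\frac\mu2\ln\frac1\mu,\qquad\frac1{k(\mu)}\sim\frac{\mu^2}2\ln\frac1\mu\qquad(\mu\to0).\tag{18}$$
Together with $1/k\le2\mu^{3/2}$, this shows that $\mu_*\sim2/t$ and $\mathcal E(t)\sim\ln t/(2e^2t^2)$. ∎

Integrating eq. 17 with $\mu=1/t$ gives $U(-t)\sim J\ln t/(8et)$, which is the value claimed after eq. 8.

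### S5. Construction of the nonlinear wave

By eq. 10, $1/Z$ is positive on $(0,\infty)$ and maps the upper half-plane into itself. It is therefore a complete Bernstein function, and $Z$ is a Stieltjes function [16, Theorems 6.2 and 7.3]. We have $Z(0^+)=\infty$, while $Z\to0$ and $pZ\to\infty$ as $p\to\infty$. The representations thus take the form
$$Z(p)=\int_0^\infty e^{-pu}\zeta(u)\,du,\qquad\frac1{Z(p)}=\int_0^\infty(1-e^{-pu})\lambda(u)\,du,$$
with $\zeta,\lambda\ge0$ and $\int\min(1,u)\lambda(u)\,du<\infty$. The operator with multiplier $1/Z$ is
$$\mathcal D\psi(\tau)=\int_0^\infty[\psi(\tau)-\psi(\tau-u)]\lambda(u)\,du.$$

Fix smooth nonincreasing functions $\phi_1,\phi_2:\mathbb R\to[0,1]$. Let $\phi_1$ fall from 1 to 0 on $[0,D/2]$, and let $\phi_2$ do so on $[D/2,D]$. With $B=f_0e^{-\mu D}/\kappa_+$, define
$$h_+(\tau)=Be^{\mu\tau}\phi_1(\tau),\qquad\psi_+=\zeta*h_+,\qquad\psi=\phi_2\psi_+,$$
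$$h=\mathcal D\psi,\qquad f=4\psi-\kappa_+h_+.$$

*The drive is admissible.* Since $\phi_1(\tau)\le\phi_1(\tau-u)\le1$ for $u\ge0$,
$$\kappa_+h_+(\tau)\le4\psi_+(\tau)\le f_0e^{\mu(\tau-D)},$$
with equality throughout for $\tau\le0$. Also $\phi_2=1$ wherever $h_+\ne0$. It follows that $f$ is smooth, vanishes outside $[0,D]$, and satisfies $0\le f\le f_0$.

*The equation holds.* Transforming on the strip $0<\operatorname{Re}p<\mu$ shows that $\mathcal D\psi_+=h_+$. The operator $\mathcal D$ uses only earlier times, so $h=h_+\ge0$ for $\tau\le D/2$. For $\tau>D/2$, the inequalities $\psi_+\ge0$ and $\phi_2(\tau-u)\ge\phi_2(\tau)$ give
$$h(\tau)\le\phi_2(\tau)\,\mathcal D\psi_+(\tau)=\phi_2(\tau)h_+(\tau)=0.$$
Thus $\max(h,0)=h_+$ everywhere. The function $\psi$ is Schwartz and $|1/Z(i\alpha)|\le\sqrt{2|\alpha|}$, so $h\in H^1$ and $Z\hat h=\hat\psi$ on the imaginary axis. Eq. 9 now gives $T_{\rm ring}+f=2h+4\psi$, which is eq. 3.

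*The precursor has the stated size.* For $\tau\le0$ we have $h=Be^{\mu\tau}$. Hence $\kappa_+h(-t)=f_0e^{-\mu(t+D)}=f_0/e$ and $U(-t)=h(-t)/\mu$. Eq. 18 gives the asymptotic size.

*The drives converge.* On $[0,D]$,
$$f_0\ge4\psi_+\ge f_0e^{-\mu D}\left(1-\frac1{Z(\mu)}\int_0^D\zeta\right),$$
and the right side tends to $f_0$ as $\mu\to0$. Also $\kappa_+h_+\to f_0\phi_1$ uniformly on $[0,D]$. Hence $f\to f_0(\phi_2-\phi_1)$ uniformly. This proves Theorem 3. ∎

## References

1. Tasaki I, Iwasa K (1982) Rapid pressure changes and surface displacements in the squid giant axon associated with production of action potentials. *Jpn J Physiol* 32:69–81.
2. Gonzalez-Perez A, et al. (2016) Solitary electromechanical pulses in lobster neurons. *Biophys Chem* 216:51–59.
3. El Hady A, Machta BB (2015) Mechanical surface waves accompany action potential propagation. *Nat Commun* 6:6697. We refer to the preprint, arXiv:1407.7600.
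4. Heimburg T, Jackson AD (2005) On soliton propagation in biomembranes and nerves. *Proc Natl Acad Sci USA* 102:9790–9795.
5. Rvachev MM (2010) On axoplasmic pressure waves and their possible role in nerve impulse propagation. *Biophys Rev Lett* 5:73–88.
6. Engelbrecht J, Tamm K, Peets T (2026) On phenomenology of physical effects in axons. arXiv:2604.04590.
7. Miller OD, et al. (2016) Fundamental limits to optical response in absorptive systems. *Opt Express* 24:3329–3364.
8. Mattei O, Milton GW (2016) Bounds for the response of viscoelastic composites under antiplane loadings in the time domain. arXiv:1602.03383.
9. Nordebo S, Štumpf M (2024) Time-domain constraints for positive real functions: Applications to the dielectric response of a passive material. arXiv:2402.04806.
10. Clark RB, Cowey JB (1958) Factors controlling the change of shape of certain nemertean and turbellarian worms. *J Exp Biol* 35:731–748.
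11. Womersley JR (1955) Oscillatory motion of a viscous liquid in a thin-walled elastic tube. I. *Phil Mag* 46:199–221.
12. Hamana Y, Matsumoto H (2013) Hitting times of Bessel processes, volume of Wiener sausages and zeros of Macdonald functions. arXiv:1302.4526.
13. Watson GN (1944) *A Treatise on the Theory of Bessel Functions*, 2nd ed. (Cambridge University Press).
14. Brune O (1931) Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. *J Math and Phys* 10:191–236.
15. Donoghue WF (1974) *Monotone Matrix Functions and Analytic Continuation* (Springer).
16. Schilling RL, Song R, Vondraček Z (2012) *Bernstein Functions: Theory and Applications*, 2nd ed. (De Gruyter).
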